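\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{Fractional posterior contraction without a denominator bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the theorem of Bhattacharya, Pati and Yang that a fractional posterior contracts under a prior mass condition alone, even for misspecified models and dependent data. First, we prove the theorem, with its stated constants and for its whole range of parameters, by integrating one numerical inequality over the event on which it fails. The proof needs no lower bound on the denominator of Bayes' formula, no tail bound for the numerator and no union bound. It also closes a gap in the original derivation of the constants. Second, we show that the same calculation gives posterior moment bounds and covers Kullback--Leibler neighborhoods defined by a variance. A short derivation of the accompanying PAC-Bayes inequalities is included.
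\end{abstract}

\section{Introduction}

A \emph{fractional posterior} results from using a power $\alpha\in(0,1)$ of the likelihood in Bayes' formula. Its frequentist theory requires neither tests nor entropy bounds, as was discovered by Walker and Hjort \cite{WH} for consistency and by Zhang \cite{Zhang} for rates. Bhattacharya, Pati and Yang \cite{BPY} gave a nonasymptotic contraction theorem that allows arbitrary dependence and misspecification. Their work has been extended to variational approximations \cite{AR} and sharpened in its dependence on $\alpha$ \cite{LTCR}; see \cite{Castillo} for an exposition and \cite{Mildner} for recent almost sure results on general Gibbs posteriors.

The shortest proofs of contraction that we know \cite{BPY,LTCR,Castillo} share one plan. The posterior mass of a distant set is a ratio. Its denominator is bounded below with high probability by a lemma going back to \cite{GGV}, its numerator is bounded above, and the two errors are added. Most of the work lies in the denominator lemma.

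Our main contribution is a proof in which that lemma has no role. We work directly with the event $F$ on which the conclusion fails. By the definition of $F$, the fractional likelihood ratio has a small integral over $F\times B$, where $B$ is the Kullback--Leibler (KL) neighborhood in the prior mass condition. Integrating the elementary inequality
\[
x^2\le \tfrac32\,y^2+3e^{x-y},\qquad x\ge0,\ y\in\mathbb R,
\]
over $F\times B$, with $y$ the negative logarithm of that ratio, gives the asserted bound on the probability of $F$. This yields the constants stated in \cite{BPY}, which the usual plan does not deliver for all values of the parameters.

As a second contribution, we reuse the calculation to bound all posterior moments on a single event, and to treat the larger KL neighborhoods that arise in applications. For completeness we also derive the PAC-Bayes inequalities of \cite{BPY}.

Notation is fixed in \S\ref{sec:prelim}. The results are stated and compared with earlier work in \S\ref{sec:main}, and \S\ref{sec:example} gives an example. The proofs occupy \S\ref{sec:proofs}. That of the main theorem is \S\ref{sec:mainproof}, and it uses no other result of this paper or of the papers cited.

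\section{Preliminaries}\label{sec:prelim}

We adopt the setting of \cite{BPY}, whose results are numbered here as in the arXiv version of November 2016.

\subsection{Notation}

The data $X^{(n)}$ have law $\bbP=\bbP^{(n)}_{\theta_0}$, with expectation $\bbE$ and density $p^{(n)}_{\theta_0}$ with respect to a $\sigma$-finite measure. The model is a family of densities $p^{(n)}_\theta$, $\theta\in\Theta$, jointly measurable in the data and the parameter, and $\Pi_n$ is a prior probability measure on $\Theta$. We assume neither independence of the observations nor that $\theta_0\in\Theta$. Let $\theta^\ast$ minimize the KL divergence $\KL(p^{(n)}_{\theta_0},p^{(n)}_\theta)$ over $\Theta$, and put
\[
r(\theta)=\log\frac{p^{(n)}_{\theta^\ast}(X^{(n)})}{p^{(n)}_{\theta}(X^{(n)})}\in(-\infty,\infty].
\]
The only property of $\theta^\ast$ that we use is the one implicit in this definition, that $p^{(n)}_{\theta^\ast}(X^{(n)})>0$ almost surely. Every result below therefore holds with $\theta_0$ in place of $\theta^\ast$ as well. We write $z_+=\max(z,0)$ and take $0\cdot\infty=0$ in integrals.

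\subsection{R\'enyi divergences}

For $\alpha\in(0,1)$, the $\alpha$-divergence $D^{(n)}_{\theta_0,\alpha}$ of \cite{BPY} and its rescaled version $\Delta$ are given by
\[
\Delta(\theta)=(1-\alpha)\,D^{(n)}_{\theta_0,\alpha}(\theta,\theta^\ast)=-\log\bbE\,e^{-\alpha r(\theta)}.
\]
When $\theta^\ast=\theta_0$, $D^{(n)}_{\theta_0,\alpha}$ is the R\'enyi divergence of order $\alpha$. Under misspecification it can be negative, and we make no assumption on its sign.

\section{Contraction and PAC-Bayes inequalities for fractional posteriors}\label{sec:main}

After recalling the definition of the fractional posterior, we state the contraction results in \S\ref{sec:conc} and the PAC-Bayes inequality in \S\ref{sec:pac}.

\subsection{Background}

For measurable $S\subset\Theta$, the fractional posterior is
\[
\Pi_{n,\alpha}(S\,|\,X^{(n)})=\frac{Z(S)}{Z(\Theta)},\qquad\text{where}\qquad Z(S)=\int_S e^{-\alpha r(\theta)}\,\Pi_n(d\theta).
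\]
The definition presupposes that $0<Z(\Theta)<\infty$ almost surely. Finiteness always holds, because $p^\alpha\le1+p$ and $\int p^{(n)}_\theta\,\Pi_n(d\theta)$ is a density. Positivity holds under each prior mass condition below, since $r(\theta)$ is then almost surely finite for every $\theta$ in a set of positive prior mass.

\subsection{Concentration bounds}\label{sec:conc}

The KL neighborhood used in \cite{BPY} is
\[
B_n(\theta^\ast,\varepsilon;\theta_0)=\big\{\theta\in\Theta:\ \bbE\,r(\theta)\le n\varepsilon^2,\ \ \bbE\,r(\theta)^2\le n\varepsilon^2\big\}.
\]
The main theorem is the following.

\begin{theorem}[Contraction; Theorem 3.2 of \cite{BPY}]\label{thm:main}
Let $\alpha\in(0,1)$, and suppose that $n\varepsilon_n^2\ge2$ and $\Pi_n\big(B_n(\theta^\ast,\varepsilon_n;\theta_0)\big)\ge e^{-n\varepsilon_n^2}$. For every $D\ge2$ and $t>0$, the inequality
\[
\Pi_{n,\alpha}\Big(\frac1nD^{(n)}_{\theta_0,\alpha}(\theta,\theta^\ast)\ge\frac{D+3t}{1-\alpha}\,\varepsilon_n^2\ \Big|\,X^{(n)}\Big)\le e^{-tn\varepsilon_n^2}
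\]
fails with $\bbP$-probability at most $2/\{(D-1+t)^2n\varepsilon_n^2\}$.
\end{theorem}

Corollary 3.3 of \cite{BPY} obtains moments of the divergence, taken there to be nonnegative, through a union bound over integer values of $t$. Our proof of Theorem~\ref{thm:main} gives an exponential moment directly, and with it explicit constants.

\begin{corollary}[Posterior moments]\label{cor:moments}
Under the hypotheses of Theorem~\ref{thm:main}, with $\bbP$-probability at least $1-2/(n\varepsilon_n^2)$ we have $\int e^{\Delta(\theta)}\,\Pi_{n,\alpha}(d\theta\,|\,X^{(n)})\le e^{3n\varepsilon_n^2}$ and, for all $k\ge1$,
\[
\int\Big\{\frac1nD^{(n)}_{\theta_0,\alpha}(\theta,\theta^\ast)\Big\}_+^k\,\Pi_{n,\alpha}(d\theta\,|\,X^{(n)})\le\frac{e^3k^k}{(1-\alpha)^k}\,\varepsilon_n^{2k}.
\]
\end{corollary}

The set $B_n$ restricts the uncentered second moment of $r(\theta)$. In applications one usually controls only the variance, as in \cite{GV}. The same proof covers this case.

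\begin{theorem}[Neighborhoods defined by a variance]\label{thm:var}
Let $\alpha\in(0,1)$. Let $B$ be a measurable set with $\Pi_n(B)>0$ such that, for each $\theta\in B$, $r(\theta)$ is square integrable with $\bbE\,r(\theta)\le m$ and $\Var r(\theta)\le v$. For every $x>0$ and $u\in(0,1)$, the inequality
\[
\Pi_{n,\alpha}\Big(\Delta(\theta)\ge\alpha m+x+\log\frac1{u^2\,\Pi_n(B)}\ \Big|\,X^{(n)}\Big)\le u
\]
fails with $\bbP$-probability at most $(6\alpha^2v+3)/(4x^2)$.
\end{theorem}

Write $s=n\varepsilon_n^2$ and take $m=v=s$. The choice $x=(D-1+t)s$, $u=e^{-ts}$ shows that Theorem~\ref{thm:main} remains true with the variance in the definition of $B_n$, provided that $D+3t$ is replaced by $D+\alpha+3t$. If $\Pi_n(B)\ge e^{-\alpha s}$, the choice $x=\alpha s$, $u=e^{-\alpha s/2}$ shows that the posterior mass of $\{\Delta\ge4\alpha s\}$ tends to zero in probability whenever $\alpha s\to\infty$. This recovers the refined dependence on $\alpha$ found in \cite[Theorem 4.1]{LTCR}.

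\paragraph{Comparisons with previous work:}
The identity $\bbE\,Z(S)=\int_Se^{-\Delta}\,d\Pi_n$ underlies the earlier work on fractional posteriors \cite{WH,Zhang,BPY}, and we use it too. The difference lies in what follows it. The usual proof introduces a cutoff $y>0$ and invokes the denominator lemma (\cite[Lemma 8.1]{GGV}, \cite[Lemma 10]{GV}), whose proof takes two applications of Jensen's inequality and one of Chebyshev's. For the set $B_n$ it gives $Z(\Theta)\ge e^{-s-\alpha y}$ outside an event of probability at most $s/y^2$. Markov's inequality for the numerator and a union bound then show that the failure probability is at most
\begin{equation}\label{eq:old}
s/y^2+\exp\{\alpha y-(D-1+2t)s\}.
\end{equation}
In \S\ref{sec:mainproof}, one integration replaces the cutoff, the lemma, Markov's inequality and the union bound.

The bound \eqref{eq:old} gives the right rate of contraction, but no choice of $y$ makes it give Theorem~\ref{thm:main} in full. For $s=2$, $D=3$, $t=0.01$ and $\alpha=0.99$, the theorem asserts a failure probability below $1/4$. Yet the first term of \eqref{eq:old} exceeds $1/4$ when $y\le2.8$, and the second does when $y\ge2.8$. The proof in the arXiv version of \cite{BPY} reaches its constants by using $e^{-ts}\le1/\{(D-1+t)^2s\}$, which is false for small $t$ or large $D$, and by omitting the prior mass from the denominator bound. Our proof shows that the statement needs no correction.

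The closest idea that we know is Kleijn's remote contiguity \cite{Kleijn}, developed for asymptotic results on ordinary posteriors. There, smallness under a local prior predictive distribution is transferred to the true distribution; see also \cite[Lemma 8]{Han}. Our estimate \eqref{eq:small} is a fractional analogue of such smallness. We make the transfer by the classical device, familiar from Chebyshev's inequality, of integrating a pointwise majorant.

\subsection{PAC-Bayes bounds}\label{sec:pac}

The oracle inequalities of \cite{BPY} rest on a PAC-Bayes bound, which we state in a slightly stronger exponential form.

\begin{theorem}[PAC-Bayes inequality]\label{thm:pac}
Let $\alpha,\varepsilon\in(0,1)$. With $\bbP$-probability at least $1-\varepsilon$,
\[
\int\Delta\,d\Pi_{n,\alpha}(\cdot\,|\,X^{(n)})\le\log\int e^{\Delta}\,d\Pi_{n,\alpha}(\cdot\,|\,X^{(n)})\le\alpha\int r\,d\rho+\KL(\rho,\Pi_n)+\log\frac1\varepsilon
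\]
simultaneously for all probability measures $\rho\ll\Pi_n$ for which the right side is defined.
\end{theorem}

Division by $n(1-\alpha)$ gives Theorem 3.7 of \cite{BPY}, and using $\theta_0$ in place of $\theta^\ast$ gives Theorem 3.5 there. The original proof applies the Donsker--Varadhan formula twice. We instead use the explicit density of the posterior and bound its normalizing constant. This device is known from disintegrated PAC-Bayes bounds \cite{Catoni,Maurer}, and we claim no novelty for it.

\section{An example}\label{sec:example}

Gaussian regression shows why Theorem~\ref{thm:var} is useful. Let $Y_i=\mu_0(x_i)+\xi_i$, with fixed design points and independent standard normal errors, and suppose that the model is well specified. Put $d(\mu)^2=n^{-1}\sum_i\{\mu(x_i)-\mu_0(x_i)\}^2$. Then $r(\mu)$ is normal with mean $nd(\mu)^2/2$ and variance $nd(\mu)^2$, so that $\Delta(\mu)=\alpha(1-\alpha)\,nd(\mu)^2/2$.

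Membership in $B_n(\mu_0,\varepsilon_n;\mu_0)$ forces $d(\mu)^2\le2\varepsilon_n/\sqrt n$, which is $o(\varepsilon_n^2)$ when $n\varepsilon_n^2\to\infty$. Theorem~\ref{thm:var}, in contrast, applies to the whole ball $\{d(\mu)\le\varepsilon_n\}$ with $m=v=n\varepsilon_n^2$. If that ball has prior mass at least $e^{-n\varepsilon_n^2}$ and $n\varepsilon_n^2\ge2$, then for $D\ge2$ and $t>0$,
\[
\Pi_{n,\alpha}\Big(d(\mu)^2\ge\frac{2(D+\alpha+3t)}{\alpha(1-\alpha)}\,\varepsilon_n^2\ \Big|\,Y_1,\dots,Y_n\Big)\le e^{-tn\varepsilon_n^2}
\]
with probability at least $1-2/\{(D-1+t)^2n\varepsilon_n^2\}$.

\section{Proofs}\label{sec:proofs}

Every exchange of integrals below involves a nonnegative integrand and is justified by Tonelli's theorem.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Put $s=n\varepsilon_n^2$, $x=(D-1+t)s$, $u=e^{-ts}$ and $B=B_n(\theta^\ast,\varepsilon_n;\theta_0)$. Since $e^{-(D+3t)s}=u^2e^{-x-s}$, the distant set and the failure event are
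\[
U=\big\{\theta:\ \bbE\,e^{-\alpha r(\theta)}\le u^2e^{-x-s}\big\},\qquad F=\big\{Z(U)>u\,Z(\Theta)\big\}.
\]
We must show that $\bbP(F)\le2s/x^2$.

For $\theta\in B$, Jensen's inequality gives $\bbE\,e^{-\alpha r(\theta)}\ge e^{-s}$, so $B$ and $U$ are disjoint. Hence on $F$ we have $Z(B)\le Z(\Theta)-Z(U)\le(u^{-1}-1)Z(U)$, and therefore
\begin{equation}\label{eq:small}
\bbE\big[\ind_FZ(B)\big]\le(u^{-1}-1)\,\bbE\,Z(U)\le u(1-u)\,e^{-x-s}\le\tfrac14\,e^{-x}\,\Pi_n(B).
\end{equation}

Since $z\le e^{z/2}$ for all real $z$, and $(a+b)^2=\frac32a^2+3b^2-\frac12(a-2b)^2$, every real $y$ satisfies
\begin{equation}\label{eq:num}
x^2\le\big(y+e^{(x-y)/2}\big)^2\le\tfrac32\,y^2+3e^{x-y}.
\end{equation}
Take $y=\alpha r(\theta)$, for which $\bbE\,y^2\le s$ when $\theta\in B$, and integrate over $F\times B$ against $\bbP\otimes\Pi_n$:
\begin{equation}\label{eq:final}
x^2\,\bbP(F)\,\Pi_n(B)\le\tfrac32\,s\,\Pi_n(B)+3e^x\,\bbE\big[\ind_FZ(B)\big]\le\big(\tfrac32\,s+\tfrac34\big)\,\Pi_n(B).
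\end{equation}
As $s\ge2$, this gives $\bbP(F)\le2s/x^2$. \qed

\subsection{Proof of Corollary~\ref{cor:moments}}

Let $W=\int e^{\Delta(\theta)}e^{-\alpha r(\theta)}\,\Pi_n(d\theta)$. By the definitions of $\Delta$ and of the posterior,
\begin{equation}\label{eq:W}
\bbE\,W\le1\qquad\text{and}\qquad\int e^{\Delta}\,d\Pi_{n,\alpha}(\cdot\,|\,X^{(n)})=\frac{W}{Z(\Theta)}.
\end{equation}
With $s$ and $B$ as above, the event $F=\{W>e^{3s}Z(\Theta)\}$ satisfies $\bbE[\ind_FZ(B)]\le e^{-3s}\le\frac14e^{-s}\,\Pi_n(B)$. So \eqref{eq:final} holds for this event with $x=s$, and $\bbP(F)\le2/s$. This is the first claim. Off $F$, concavity of $w\mapsto w^{1/s}$ gives $\int e^{\Delta/s}\,d\Pi_{n,\alpha}(\cdot\,|\,X^{(n)})\le e^3$. The second claim follows from $z_+^k\le k^ke^z$ with $z=\Delta/s$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

Let $U=\{\theta:\bbE\,e^{-\alpha r(\theta)}\le u^2e^{-x-\alpha m}\,\Pi_n(B)\}$ and $F=\{Z(U)>uZ(\Theta)\}$. On $B$ we have $\bbE\,e^{-\alpha r(\theta)}\ge e^{-\alpha m}$, so $B$ and $U$ are disjoint. As in \eqref{eq:small},
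\[
\bbE\big[\ind_FZ(B)\big]\le(u^{-1}-1)\,\bbE\,Z(U)\le\tfrac14\,e^{-x-\alpha m}\,\Pi_n(B).
\]
Apply \eqref{eq:num} with $y=\alpha\{r(\theta)-\bbE\,r(\theta)\}$. For $\theta\in B$ we have $\bbE\,y^2\le\alpha^2v$ and $e^{-y}\le e^{\alpha m}e^{-\alpha r(\theta)}$. Integrating over $F\times B$ and dividing by $\Pi_n(B)$ gives $x^2\,\bbP(F)\le\frac32\alpha^2v+\frac34$. \qed

\subsection{Proof of Theorem~\ref{thm:pac}}

The relations \eqref{eq:W} need no prior mass condition, so Markov's inequality gives $W\le1/\varepsilon$ with probability at least $1-\varepsilon$. This event does not depend on $\rho$. We may assume that the right side of the claim is not $+\infty$. With $f=d\rho/d\Pi_n$, Jensen's inequality gives
\[
Z(\Theta)\ge\int_{\{f>0\}}e^{-\alpha r}\,d\Pi_n=\int e^{-\alpha r-\log f}\,d\rho\ge\exp\Big\{-\alpha\int r\,d\rho-\KL(\rho,\Pi_n)\Big\}.
\]
Inserting both bounds in \eqref{eq:W} proves the second inequality of the theorem. The first is Jensen's inequality for the posterior. \qed

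\begin{thebibliography}{99}

\bibitem{AR} P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48 (2020), 1475--1497.

\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. arXiv:1611.01125 (2016); \emph{Ann. Statist.} 47 (2019), 39--66.

\bibitem{Castillo} I. Castillo. Bayesian nonparametric statistics, St-Flour lecture notes. arXiv:2402.16422 (2024).

\bibitem{Catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem{GGV} S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28 (2000), 500--531.

\bibitem{GV} S. Ghosal and A. W. van der Vaart. Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35 (2007), 192--223.

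\bibitem{Han} Q. Han. Oracle posterior contraction rates under hierarchical priors. arXiv:1704.07513 (2017).

\bibitem{Kleijn} B. J. K. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444 (2016).

\bibitem{LTCR} A. L'Huillier, L. Travis, I. Castillo and K. Ray. Semiparametric inference using fractional posteriors. \emph{J. Mach. Learn. Res.} 24 (2023), 1--61.

\bibitem{Maurer} A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071 (2025).

\bibitem{Mildner} T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214 (2026).

\bibitem{WH} S. Walker and N. L. Hjort. On Bayesian consistency. \emph{J. R. Stat. Soc. Ser. B} 63 (2001), 811--821.

\bibitem{Zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34 (2006), 2180--2210.

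\end{thebibliography}

\end{document}
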